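# Gaussian inference and group selection in heteroscedastic quantile models with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear quantile model with grouped variables and a fixed design. The errors are independent, with unknown distributions that may all be different and need not have moments. We construct a randomized estimator whose entire distribution is Gaussian, up to a polynomially small error in total variation. Its covariance matrix is observed and is asymptotically the usual sandwich matrix. The design is only required to have small leverages. For balanced designs and error densities of smoothness $s$, the number of parameters can be $n^c$ for any $c<s/(s+1)$, and this exponent is optimal. Thus, for smooth errors and every $c<1$, quantile models have an analogue of the F-test for any number of restrictions. The relevant groups can also be selected, with the oracle properties, at the order of signal strength needed under Gaussian errors.

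## 1 Introduction

With Gaussian errors, the least squares estimator is exactly Gaussian, whatever the number $r$ of parameters. This is why the F-test can decide whether a group of variables, such as a factor with many levels, is relevant. When the errors are heavy-tailed, or their law changes between observations, one turns to quantile regression. No comparable theory is available there once $r$ is large relative to the sample size $n$.

Ciuperca (2016) took this failure of the F-test as a motivation for the adaptive group LASSO quantile estimator. She stated its oracle properties for i.i.d. errors and $p=O(n^c)$ groups, $0<c<1$. The effective range is smaller. Her eigenvalue assumption (A4) implies that some design row has squared norm at least of order $r$. Her assumption (A5) then forces $pr=o(n)$, hence $p=o(\sqrt n)$.

Other results for general designs also stop below $\sqrt n$. Welsh (1989) and He and Shao (2000) obtain asymptotic normality of a contrast when $r^3=o(n)$, up to logarithms; see also Belloni et al. (2019). He et al. (2023) reach $r^{8/3}=o(n)$ by smoothing. For fixed $r$, Portnoy (2012) approximates the joint density of the quantile estimator with error nearly $n^{-1/2}$. Chiang et al. (2026) find the limit law of the slope in two-way panels, where $r$ is of order $\sqrt n$.

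Outside quantile regression, Anatolyev and Sølvsten (2023) test many restrictions under heteroscedasticity, but need moments. Lei and Bickel (2021) give exact tests, but need exchangeable errors. Grama and Nussbaum (2002) and Lou et al. (2024) transform non-Gaussian models into Gaussian ones, but need a known error law.

In this paper we show that the heteroscedastic quantile model can be transformed into a Gaussian model with known covariance, far beyond $r=\sqrt n$. There is no asymptotic loss relative to the classical variance of the quantile estimator. Each error law is seen only once, so it cannot be estimated. Moreover, consistency of a covariance estimate in operator norm is too crude to calibrate a statistic with many degrees of freedom. We therefore choose a covariance matrix first, and then force the estimator to have it.

Several ingredients are borrowed:

- quantile scores smoothed by higher-order kernels (Kaplan and Sun, 2017);
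- the product $\prod_i(1+\lambda X_i)$ of McLeish (1974);
- unbiased estimation of functions of a Gaussian mean (Stefanski, 1989);
- the approximation of a signed kernel by a Markov kernel (Lou et al., 2024).

Lemma 1 is a high-dimensional form of the Cornish–Fisher transformation, and its tensor bounds are in the spirit of Mingo and Speicher (2012).

Section 2 gives the model. Section 3 states the main theorem and its sharpness. Section 4 derives the results on testing and group selection. Section 5 contains the proofs.

## 2 Model and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the order on symmetric matrices, $\mathcal L$ for a law and $d_{TV}$ for total variation distance. The symbol $\chi^2_d(\mu)$ denotes a noncentral chi-square variable with $d$ degrees of freedom and mean $d+\mu$. Generic constants $C,c>0$ depend only on $\tau$ and on the constants $s,a,\gamma,K$ below.

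For a fixed $\tau\in(0,1)$, the model is
$$Y_i=\sum_{j=1}^p \mathbf X_{ij}^\top\beta^0_j+\varepsilon_i=\mathbb X_i^\top\beta^0+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The design is deterministic, $\beta^0_j\in\mathbb R^{d_j}$ and $r=\sum_jd_j$. An intercept, if present, is one of the columns. The set of relevant groups is $\mathcal A=\{j:\beta_j^0\ne0\}$. The error $\varepsilon_i$ has distribution function $F_i$ and density $f_i$. All these objects may depend on $n$. Put
$$\Upsilon=\sum_i\mathbb X_i\mathbb X_i^\top,\quad J=\sum_if_i(0)\mathbb X_i\mathbb X_i^\top,\quad V=\tau(1-\tau)J^{-1}\Upsilon J^{-1},\quad h=\max_i\mathbb X_i^\top\Upsilon^{-1}\mathbb X_i .$$
Here $V$ is the classical covariance of the quantile estimator in fixed dimension (Koenker, 2005), and $h$ is the largest leverage. A *randomized estimator* is a function of the data and of independent auxiliary variables with a known law.

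## 3 A Gaussian estimator

Let $K\ge1$, $s\ge1$ and $a>0$ be constants. For the errors we assume:

**(B1)** The $\varepsilon_i$ are independent, $F_i(0)=\tau$ and $\mathbb P[|\varepsilon_i|>K]\le1/200$.

**(B2)** Each $f_i$ is bounded by $K$ and $K$-Lipschitz, and $f_i(0)\ge1/K$. For $|y|\le1/K$, $F_i(y)$ differs from some polynomial of degree at most $\lceil s\rceil$ by at most $K|y|^{s+1}$.

For the design we assume:

**(B3)** $\Upsilon$ is invertible and $h\le n^{-a}$.

The tail bound in (B1) only fixes a scale. The last part of (B2) holds when the densities are uniformly $s$-Hölder near zero. Compared with Ciuperca (2016), identical distribution is dropped, but Lipschitz continuity is required on the whole line. If the covariates are bounded, $\Upsilon\succeq m_0nI$ and $r=O(n^c)$, then (B3) holds for every $a<1-c$ and large $n$.

The main result is the following.

**Theorem 1.** *Let $a(s+1)>1$ and $0<\gamma<(a(s+1)-1)/2$. There exist a randomized estimator $\widehat\beta$ and a positive definite random matrix $\widehat V$, computed from the data and $(\tau,s,a,\gamma)$, such that under (B1)–(B3), for every $\beta^0\in\mathbb R^r$:*

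*(i)* $\;d_{TV}\Big(\mathcal L\big(\widehat V^{-1/2}(\widehat\beta-\beta^0),\widehat V\big),\ \mathcal N(0,I_r)\otimes\mathcal L(\widehat V)\Big)\le Cn^{-\gamma}$;

*(ii)* $\;\mathbb P\big[\|V^{-1/2}\widehat VV^{-1/2}-I_r\|>C/\log n\big]\le Cn^{-\gamma}$.

For the designs just described, the condition is $c<s/(s+1)$. Every $c<1$ is therefore allowed for normal, Student or Cauchy errors, even when their shapes and scales vary with $i$ in a compact set. For fixed $r$, any $\gamma<s/2$ is allowed.

The next theorem shows that, beyond this range, even one contrast cannot be estimated at the classical rate.

**Theorem 2.** *Let $a(s+1)<1$. There exist $K$, $\kappa_0>0$ and, along a sequence $n\to\infty$, one-way layouts satisfying (B3) and vectors $u$, such that all randomized estimators satisfy*
$$\liminf_n\ \sup\ \mathbb P\big[|u^\top(\widehat\beta-\beta^0)|>n^{\kappa_0}(u^\top Vu)^{1/2}\big]\ge1/2 .$$
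*The supremum is over $\beta^0$ and the error laws satisfying (B1), (B2).*

**Remark 1.** If $\tau=1/2$ and each $\varepsilon_i$ is symmetric, the last part of (B2) can be dropped. Theorem 1 then holds for all $a>0$ and $\gamma>0$.

**Remark 2.** The estimator is not the usual quantile estimator or its penalized version. Its construction is explicit, but we make no claim of computational efficiency or of good constants.

## 4 Tests and group selection

In this section the assumptions of Theorem 1 hold and $n$ is large. Let $R$ be a $d\times r$ matrix of rank $d$, for any $1\le d\le r$, and put
$$W=(R\widehat\beta)^\top(R\widehat VR^\top)^{-1}R\widehat\beta,\qquad \mu=(R\beta^0)^\top(RVR^\top)^{-1}R\beta^0 .$$
The statistic $W$ replaces the F-statistic.

**Theorem 3.** *With $\mu_\pm=(1\pm C/\log n)\mu$, for all $y$,*
$$\mathbb P[\chi_d^2(\mu_-)>y]-Cn^{-\gamma}\le\mathbb P[W>y]\le\mathbb P[\chi_d^2(\mu_+)>y]+Cn^{-\gamma}.$$
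*In particular, the chi-square test of $R\beta^0=0$ has its nominal level up to $Cn^{-\gamma}$.*

Let $W_j$ and $\mu_j$ correspond to the hypothesis $\beta^0_j=0$. For $w>0$, select
$$\widehat{\mathcal A}=\{j:\ W_j>d_j+2\sqrt{d_jw}+2w\}.$$
Set the other coefficients to zero. Let $(\widehat\beta^*,\widehat V^*)$ be the pair of Theorem 1 computed in the selected submodel, from the same data with new auxiliary variables. This procedure has the oracle properties.

**Theorem 4.** *Suppose that $\mu_j\ge9\sqrt{d_jw}+13w$ for all $j\in\mathcal A$. Then:*

*(i)* $\mathbb P[\widehat{\mathcal A}\ne\mathcal A]\le pe^{-w}+Cn^{-\gamma}$;

*(ii) outside an event of this probability, $(\widehat\beta^*,\widehat V^*)$ equals a pair that satisfies Theorem 1 for $\beta^0_{\mathcal A}$, with $V$ replaced by the sandwich matrix of the true submodel.*

**Remark 3.** Let $p\to\infty$, $w=2\log p$ and $\Upsilon\succeq m_0nI$. Since $V\preceq K^2\Upsilon^{-1}$, it suffices that
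$$\|\beta_j^0\|^2\ge C\,\frac{\sqrt{d_j\log p}+\log p}{m_0n},\qquad j\in\mathcal A .$$
This order is already necessary for Gaussian errors and orthogonal groups of equal size (Butucea et al., 2023). For bounded groups it allows signals of order $\sqrt{\log p/n}$. Assumption (A8) of Ciuperca (2016) requires them to exceed $\sqrt{p/n}$.

**Remark 4.** Other Gaussian procedures transfer in the same way. Choose a $2r\times r$ matrix $X^*$ with $X^{*\top}X^*=\widehat V^{-1}$. Add to $X^*\widehat\beta$ a standard normal vector in the orthogonal complement of its columns. Given $X^*$, the result has law $\mathcal N(X^*\beta^0,I)$, up to a joint total variation error $Cn^{-\gamma}$. For example, the false discovery rate bound for group knockoffs (Dai and Barber, 2016) holds in model (1) up to $Cn^{-\gamma}$.

## 5 Proofs

### 5.1 Proofs for results of Section 3

Here is the idea. If the scores $\psi(\varepsilon_i)$ are independent and centered, then
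$$\exp\big(\lambda^\top\theta+\tfrac12\lambda^\top\Gamma\lambda\big)\prod_i\big(1+\psi(\varepsilon_i)v_i^\top\lambda\big)$$
has expectation equal to the Laplace transform of $\mathcal N(\theta,\Gamma)$, whatever the error laws. This expression is not the transform of a probability law, and it involves the unknown parameter $\theta$. Lemma 1 removes the first difficulty. Lemmas 2 and 3 remove the second, given a Gaussian preliminary estimator. Lemma 4 constructs that estimator.

**Conventions.** We take $n$ large and put $L=\log n$, $\eta=1/L$. We write $A\lesssim B$ or $A=\widetilde O(B)$ when the norm of $A$ is at most $CL^CB$. Since $\gamma$ can be increased slightly, errors $\widetilde O(n^{-\gamma})$ suffice. An event has *overwhelming probability* if its complement has probability $O(n^{-q})$ for every $q$, uniformly in the parameters. Whenever a step of the construction is undefined, it returns a fixed value.

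Put $x_i=\Upsilon^{-1/2}\mathbb X_i$, $\theta=\Upsilon^{1/2}\beta^0$ and $\Omega=\sum_if_i(0)x_ix_i^\top$. Then
$$Y_i=x_i^\top\theta+\varepsilon_i,\qquad\sum_ix_ix_i^\top=I,\qquad\|x_i\|^2\le h,\qquad K^{-1}I\preceq\Omega\preceq KI.$$
Let
$$b=n^{-(1+2\gamma)/(2s+2)},\qquad\delta=\max(b,\ n^{-a/2}/b).$$
By assumption, $\delta$ is a negative power of $n$. Fix an integer $k\ge3$ with $\delta^{k-1}\le n^{-4-3\gamma}$.

Call $z\in\mathbb R^r$ *local* if $\max_i|x_i^\top(z-\theta)|\le b$. If $\sigma^2\lesssim1$, a vector with law $\mathcal N(\theta,\sigma^2I)$ is local with overwhelming probability.

**The score.** Let $\kappa$ be an even $C^\infty$ function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\psi(u)=\tau-\int_{u/b}^\infty\kappa$. By (B2),
$$m_i:=\mathbb E\psi(\varepsilon_i)=\tau-\int\kappa(y)F_i(by)\,dy=O(b^{s+1}).$$
Multiply the law of $\varepsilon_i$ by $1-m_i(\psi-m_i)/\operatorname{Var}\psi(\varepsilon_i)=1+O(b^{s+1})$. The result is a probability law at chi-square divergence $O(b^{2s+2})$. The joint law therefore moves by $O(\sqrt n\,b^{s+1})=O(n^{-\gamma})$ in total variation.

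We work under the modified laws, keeping $f_i$ for the original densities. Uniformly in $i$ and $y$,
$$\begin{gathered}\mathbb E\psi(\varepsilon_i)=0,\qquad\mathbb E\psi'(\varepsilon_i-y)=f_i(y)+O(b),\\ \mathbb E\psi^2(\varepsilon_i-y)=\tau(1-\tau)+O(b+|y|),\qquad\mathbb P[|\varepsilon_i-y|\le2b]=O(b).\end{gathered}\tag{2}$$
In the setting of Remark 1, $\psi$ is odd and $m_i=0$. One then takes $b=n^{-a/4}$, and the rest of the proof is unchanged.

For independent $\omega_i$ with $|\omega_i|\le1$, the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
$$\mathbb P\Big[\Big\|\sum_i(\omega_i-\mathbb E\omega_i)x_ix_i^\top\Big\|>L\sqrt h\Big]\le2re^{-L^2/32}.\tag{3}$$
Hence, for each fixed $z$ and index set $B$, with overwhelming probability,
$$\sum_{i\in B}\psi'(Y_i-x_i^\top z)x_ix_i^\top=\sum_{i\in B}f_i\big(x_i^\top(z-\theta)\big)x_ix_i^\top+\widetilde O(\delta),\tag{4}$$
$$\Big\|\sum_{i\in B}\mathbb 1_{|Y_i-x_i^\top z|\le2b}\,x_ix_i^\top\Big\|\le Lb.\tag{5}$$

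**Tensor norms.** For a tensor $A$ over $\mathbb R^r$, let $\|A\|_2$ be the Euclidean norm of its entries. If $A$ has at least two indices, let $|A|_*$ be the largest operator norm obtained by splitting them into two nonempty sets. For a vector put $|A|_*=n^{-1/2}\|A\|_2$. In all cases $\|A\|_2\le\sqrt n|A|_*$. Symmetrization increases neither norm.

Let $A\circ A'$ be a contraction of one or more indices of $A$ with indices of $A'$, in which each tensor keeps a free index. Then
$$|A\circ A'|_*\le|A|_*|A'|_*,\qquad\|A\circ A'\|_2\le|A|_*\|A'\|_2 .\tag{6}$$
The second inequality is immediate, and holds even if $A'$ keeps no free index. For the first, split the free indices into rows and columns. After a transposition if necessary, $A$ has a row index and $A'$ has a column index. The resulting matrix is then a product $(A\otimes I)(I\otimes A')$ in which both tensors are split nontrivially.

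We also have, for $m\ge2$,
$$\Big|\sum_{i\in B}c_ix_i^{\otimes m}\Big|_*\le\max_i|c_i|\ \Big\|\sum_{i\in B}x_ix_i^\top\Big\|\ h^{(m-2)/2}.\tag{7}$$
Indeed, the Gram matrix of the $x_i^{\otimes j}$ is the $j$th entrywise power of that of the $x_i$. By Schur's inequality its norm is at most $h^{j-1}\|\sum_Bx_ix_i^\top\|$. Apply this on both sides of the splitting.

For a polynomial $\Lambda(\lambda)=\sum_{j\ge1}\langle\Lambda_j,\lambda^{\otimes j}\rangle$ with symmetric coefficients, put $\|\Lambda\|_2=\sum_j\|\Lambda_j\|_2$ and $\Lambda(\nabla)=\sum_j\langle\Lambda_j,\nabla^j\rangle$. Call $\Lambda$ *admissible* if its degree is at most $k$ and
$$2\Lambda_2\succeq3\eta I,\qquad|\Lambda_j|_*\lesssim\delta\quad(j\ge3).$$

A *test function* is a function $\Psi$ with $\sup\|\nabla^m\Psi\|_2\lesssim1$ for every fixed $m\ge0$. If $|\Phi|\le1$, then $\Psi=\Phi*\mathcal N(0,\eta I)$ is a test function. Indeed, Gaussian integration by parts and Bessel's inequality give $\|\nabla^m\Psi\|_2\le\sqrt{m!}\,\eta^{-m/2}$.

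The first lemma constructs random vectors that behave as if their cumulant generating function were $\Lambda$.

**Lemma 1.** *For admissible $\Lambda$, one can construct on a common probability space random vectors $\xi(\Lambda)$ with mean $\Lambda_1$ such that:*

*(a) if $\Lambda$ has degree two, then $\xi(\Lambda)\sim\mathcal N(\Lambda_1,2\Lambda_2)$;*

*(b)* $\mathbb E\|\xi(\Lambda)-\xi(\Lambda')-(\Lambda_1-\Lambda_1')\|^2\lesssim\sum_{j\ge2}\|\Lambda_j-\Lambda_j'\|_2^2$;

*(c) if $D=\Lambda'-\Lambda$ satisfies $\|D\|_2\le1$, then for every test function $\Psi$ and $m\le k$,*
$$\mathbb E\Psi(\xi(\Lambda'))=\sum_{i=0}^m\frac1{i!}\mathbb E\big[D(\nabla)^i\Psi(\xi(\Lambda))\big]+\widetilde O\big(\|D\|_2^{m+1}+\sqrt n\,\delta^k\big).$$

**Proof.** *Step 1: polynomial fields.* Let $G$ be standard normal in $\mathbb R^r$, with Hermite tensors $H_m(G)$. A polynomial tensor field has an expansion $A(G)=\sum_m\langle A_m,H_m(G)\rangle$. The tensor $A_m$ has the *outer* indices of $A$ and $m$ symmetric *inner* indices.

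We use only centered vector fields and fields with at least two outer indices. All degrees and numbers of indices will be bounded in terms of $k$. Put $|A|_*=\sum_m|A_m|_*$ and $\|A\|_2=\sum_m\|A_m\|_2$. The latter is equivalent to the $L^2$ norm.

The gradient turns an inner index into an outer one. The Gaussian divergence
$$(\partial^*A)_{\dots}=\sum_l(G_lA_{\dots l}-\partial_lA_{\dots l})$$
turns the last outer index into an inner one. Both operations are therefore bounded for both norms.

Let a matrix field $M$ act on the last index of a field $A$ with at least two outer indices. The Hermite product formula is
$$\langle U,H_m\rangle\langle U',H_{m'}\rangle=\sum_ii!\binom mi\binom{m'}i\langle U\otimes_iU',H_{m+m'-2i}\rangle,$$
where $\otimes_i$ contracts $i$ pairs of indices. It expresses the coefficients of $MA$ through contractions in which each factor keeps an outer index. By (6),
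$$|MA|_*\le C|M|_*|A|_*,\qquad\|MA\|_2\le C\min\big(|M|_*\|A\|_2,\ \|M\|_2|A|_*\big).\tag{8}$$

*Step 2: a flow.* Let $P$ be a centered vector field with $|P|_*\lesssim\delta$, and let $Q=\sum_{i=0}^{k-1}(-\nabla P)^i$. Then $I=(I+\nabla P)Q+(-\nabla P)^k$. If $A$ has $j\ge2$ outer indices, the chain rule and integration by parts give
$$\mathbb E\langle A,\nabla^j\Psi(G+P)\rangle=\mathbb E\langle\partial^*(QA),\nabla^{j-1}\Psi(G+P)\rangle+\widetilde O(\sqrt n\,\delta^k|A|_*).$$
Put $T_j=\eta^{-j/2}\Lambda_j$ and $\mathcal V(P)=\sum_{j=3}^k(\partial^*Q)^{j-1}T_j$, which is a centered vector field. Iterating,
$$\sum_{j=3}^k\mathbb E\langle T_j,\nabla^j\Psi(G+P)\rangle=\mathbb E\langle\mathcal V(P),\nabla\Psi(G+P)\rangle+\widetilde O(\sqrt n\,\delta^k).\tag{9}$$

By (8), $|\mathcal V(P)|_*\lesssim\delta$ and $|\mathcal V(P)-\mathcal V(P')|_*\lesssim\delta|P-P'|_*$. For $t\in[0,1]$ define
$$P^0_t=0,\qquad P_t^{m+1}=\int_0^t\mathcal V(P_u^m)\,du.$$
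By induction, $|P^m_t|_*\lesssim\delta$ and $|P_t^{m+1}-P_t^m|_*\lesssim\delta^{m+1}$ for $m\le k$. Hence $|\partial_tP^k_t-\mathcal V(P^k_t)|_*\lesssim\delta^{k+1}$.

Let $\Lambda^+$ be the part of $\Lambda$ of degree at least three, and set $N_t(\Lambda^+)=\sqrt\eta\,(G+P_t^k)$. Then $N_0\sim\mathcal N(0,\eta I)$. Applying (9) to $\Psi(\sqrt\eta\,\cdot)$ gives
$$\frac d{dt}\mathbb E\Psi(N_t)=\mathbb E\big[\Lambda^+(\nabla)\Psi(N_t)\big]+\widetilde O(\sqrt n\,\delta^k).\tag{10}$$

*Step 3: the vector $\xi$.* With $G'$ an independent standard normal vector, put
$$\xi(\Lambda)=\Lambda_1+N_1(\Lambda^+)+(2\Lambda_2-\eta I)^{1/2}G'.$$
Claim (a) is clear. For (b), expand the difference of the two versions of $\mathcal V$ one factor at a time. The second bound in (8) and induction on $m$ give $\|P_t^m-P_t'^m\|_2\lesssim\sum_j\|T_j-T_j'\|_2$. On matrices bounded below by $\eta I$, the square root is $\eta^{-1/2}$-Lipschitz for $\|\cdot\|_2$. This proves (b).

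*Step 4: proof of (c).* The polynomials $\Lambda^t=\Lambda+tD$, $t\in[0,1]$, are admissible. For $u\in[0,1]$, consider the sum of independent terms
$$\zeta_{u,t}=\Lambda_1^t+N_u(\Lambda^+)+N'_{ut}(D^+)+N''_{1-u}(\Lambda^++tD^+)+(2\Lambda_2^t-3\eta I)^{1/2}G'.$$
Test functions are stable under translation and averaging, so (10) applies to each of the three flows. In $\partial_u\mathbb E\Psi(\zeta_{u,t})$ their main terms cancel. Since $\zeta_{0,t}$ has the law of $\xi(\Lambda^t)$,
$$\mathbb E\Psi(\zeta_{1,t})=\mathbb E\Psi(\xi(\Lambda^t))+\widetilde O(\sqrt n\,\delta^k).$$
Also $\partial_t\mathbb E\Psi(\zeta_{1,t})=\mathbb E[D(\nabla)\Psi(\zeta_{1,t})]+\widetilde O(\sqrt n\,\delta^k)$, and $D(\nabla)\Psi$ is a test function. Therefore
$$\mathbb E\Psi(\xi(\Lambda^t))=\mathbb E\Psi(\xi(\Lambda))+\int_0^t\mathbb E\big[D(\nabla)\Psi(\xi(\Lambda^u))\big]du+\widetilde O(\sqrt n\,\delta^k).$$
Apply this identity $m+1$ times and use $\sup|D(\nabla)^{m+1}\Psi|\lesssim\|D\|_2^{m+1}$. ∎

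**The update.** An update is specified by an index set $B$, a matrix $M$, a symmetric matrix $\Gamma$ and a number $\sigma^2$, with $\|M\|,\|\Gamma\|,\sigma^2\lesssim1$. Put
$$v_i=Mx_i,\qquad\psi_i(z)=\psi(Y_i-x_i^\top z),\qquad\ell(y)=\sum_{j=1}^k(-1)^{j-1}y^j/j.$$
Define polynomials in $\lambda$, depending on $z$, by
$$\Lambda^{(0)}=\lambda^\top z+\tfrac12\lambda^\top\Gamma\lambda+\sum_{i\in B}\ell\big(\psi_i(z)v_i^\top\lambda\big),$$
$$\Lambda^{(q+1)}=-\frac{\sigma^2}{2(q+1)}\Big[\Delta\Lambda^{(q)}+\sum_{q'+q''=q}\nabla\Lambda^{(q')}\cdot\nabla\Lambda^{(q'')}\Big]_{\le k},\qquad0\le q<k.$$
Here $\nabla$ and the Laplacian $\Delta$ act on $z$, and $[\cdot]_{\le k}$ deletes the terms of degree above $k$ in $\lambda$. Set $\Lambda(t,z)=\sum_{q\le k}t^q\Lambda^{(q)}(z)$. The update is the random map
$$\mathcal U(z)=\xi(\Lambda(1,z))+\sqrt\eta\,G'',$$
where $G''$ is another independent standard normal vector. It does not involve $\theta$.

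The first two coefficients of $\Lambda^{(0)}$ are $S(z)$ and $(\Gamma-U(z))/2$, where
$$S(z)=z+\sum_{i\in B}\psi_i(z)v_i,\qquad U(z)=\sum_{i\in B}\psi_i(z)^2v_iv_i^\top.$$
Call $z$ *regular* if (5) holds and
$$\Gamma-U(z)-\sigma^2\nabla S(z)\nabla S(z)^\top\succeq4\eta I.\tag{11}$$

**Lemma 2.** *Let $z$ be regular. On the unit ball around $z$, for $t\in[0,1]$:*

*(a) for fixed $m,l\ge0$ with $(j,m,l,q)\ne(1,0,0,0)$,*
$$|\nabla^m\Delta^l\Lambda_j^{(q)}|_*\lesssim\delta^{\,m+2l+\max(j-2,\ 2q-j)};$$

*(b) $\Lambda(t,\cdot)$ is admissible, $\nabla\Lambda_1(t,\cdot)=\nabla S(z)+\widetilde O(\delta)$, and $|\nabla\Lambda_j(t,\cdot)|_*\lesssim\delta$ for $j\ge2$;*

*(c)* $\big\|\partial_t\Lambda+\frac{\sigma^2}2(\Delta\Lambda+\nabla\Lambda\cdot\nabla\Lambda)\big\|_2\lesssim\sqrt n\,\delta^{k-1}$.

**Proof.** (a) First let $q=0$. The terms $\lambda^\top z$ and $\lambda^\top\Gamma\lambda/2$ satisfy the bound. At a point $z'$ of the ball, the remaining tensor is a constant multiple of
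$$\sum_{i\in B}(\psi^j)^{(m+2l)}(Y_i-x_i^\top z')\,\|x_i\|^{2l}\,v_i^{\otimes j}\otimes x_i^{\otimes m}.$$
If $m=l=0$, then (7) gives the bound $h^{(j-2)/2}\le\delta^{j-2}$.

If $m+2l\ge1$, the derivative is $O(b^{-m-2l})$. It vanishes unless $|Y_i-x_i^\top z|\le2b$, because $\sqrt h\le b$. For $j+m\ge2$, (5) and (7) give the bound
$$b^{1-m-2l}h^{l+(j+m-2)/2}=(\sqrt h/b)^{m+2l-1}h^{(j-1)/2}\le\delta^{m+2l+j-2}.$$
For $j=1$ and $m=0$, the Euclidean norm is $\widetilde O(\sqrt n\,(h/b^2)^l)$, which also suffices.

Now pass from $q$ to $q+1$. The Laplacian term raises the exponent by two, as required. By Leibniz's rule, $\nabla^m\Delta^l$ of a quadratic term is a bounded sum of contractions of $\nabla^{m'}\Delta^{l'}\Lambda^{(q')}_{j'}$ with $\nabla^{m''}\Delta^{l''}\Lambda^{(q'')}_{j''}$, where
$$m',m''\ge1,\quad m'+2l'+m''+2l''=m+2l+2,\quad j'+j''=j,\quad q'+q''=q.$$
Each factor keeps its $\lambda$-indices free, so (6) applies. The exponent is at least $m+2l+2+\max(j-4,2q-j)$, which is the required one.

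(b) The derivative bounds and the bounds for $j\ge3$ follow from (a). By (a) and the formula for $\Lambda^{(1)}$,
$$2\Lambda_2(t,z')=\Gamma-U(z)-t\sigma^2\nabla S(z)\nabla S(z)^\top+\widetilde O(\delta).$$
Now use (11).

(c) The recursion cancels every term except those that would contribute to $\Lambda^{(q)}_j$ with $j>k$ or $q>k$. These obey the estimates of (a). Since $\max(j-2,2q-j)\ge\max(j-2,q-1)\ge k-1$, the claim follows. ∎

**Lemma 3.** *Let $B,M,\Gamma,\sigma^2$ be nonrandom, and suppose that each local $z$ is regular with overwhelming probability. If $Z\sim\mathcal N(\theta,\sigma^2I)$ is independent of $(Y_i)_{i\in B}$, then*
$$d_{TV}\big(\mathcal L(\mathcal U(Z)),\ \mathcal N(\theta,\Gamma+\eta I)\big)\lesssim n^{-\gamma}.$$

**Proof.** Let $|\Phi|\le1$ and $\Psi=\Phi*\mathcal N(0,\eta I)$. Given the data, put $g(t,z)=\mathbb E\Psi(\xi(\Lambda(t,z)))$. Then $|g|\le1$ and $\mathbb E\Phi(\mathcal U(Z))=\mathbb Eg(1,Z)$.

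*Removing the noise in $Z$.* Let $Z_t$ be a Brownian motion from $\theta$ with covariance $t\sigma^2I$, independent of the data. Put $N=\lceil n^{3+2\gamma}\rceil$ and $\omega=(n/N)^{1/2}$. With overwhelming probability, all the points $Z_{i/N}$, $0\le i\le N$, are local and regular.

Condition on the data and on a regular value $Z_t=z$. The next increment $e$ satisfies $\|e\|\le L\sigma\omega$ with overwhelming probability. On that event, Lemma 2(a), (6) and Taylor's formula give, in the norm $\|\cdot\|_2$,
$$D:=\Lambda(t+N^{-1},z+e)-\Lambda(t,z)=\nabla\Lambda[e]+\Big\{N^{-1}\partial_t\Lambda+\tfrac12\nabla^2\Lambda[e,e]\Big\}+\widetilde O(\omega^3).$$
The first term is $\widetilde O(\omega)$ and the term in braces is $\widetilde O(\omega^2)$. Average over $e$, whose truncation changes its moments negligibly:
$$\mathbb E\big[D+\tfrac12D^2\big]=N^{-1}\Big(\partial_t\Lambda+\frac{\sigma^2}2(\Delta\Lambda+\nabla\Lambda\cdot\nabla\Lambda)\Big)+\widetilde O(\omega^3).$$
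By Lemma 2(c) and Lemma 1(c) with $m=2$, the conditional mean increment of $g$ is $\widetilde O(\omega^3+\sqrt n\,\delta^{k-1})$. Summing over the $N$ steps,
$$|\mathbb Eg(1,Z)-\mathbb Eg(0,\theta)|\lesssim n^{3/2}N^{-1/2}+N\sqrt n\,\delta^{k-1}\lesssim n^{-\gamma}.\tag{12}$$

*Averaging over the errors.* Start from $\lambda^\top\theta+\frac12\lambda^\top\Gamma\lambda$ and add the terms $D_i=\ell(\psi(\varepsilon_i)v_i^\top\lambda)$, $i\in B$, one at a time. This ends at $\Lambda(0,\theta)$. Let $\Lambda^{<i}$ be the partial sum before $D_i$ is added.

The event $\{2\Lambda_2^{<i}\succeq4\eta I\}$ is independent of $\varepsilon_i$. It has overwhelming probability, since it holds when $\theta$ is regular. On this event both $\Lambda^{<i}$ and $\Lambda^{<i}+D_i$ are admissible, by (7) and $\|D_i\|_2\lesssim\sqrt h$.

The polynomial $\sum_{m=0}^k\ell(y)^m/m!$ equals $1+y$ up to terms of degree above $k$. Lemma 1(c) thus shows that adding $D_i$ changes the conditional expectation of $\Psi(\xi)$, given the data, by
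$$\psi(\varepsilon_i)\,\mathbb E\big[v_i^\top\nabla\Psi(\xi(\Lambda^{<i}))\mid\Lambda^{<i}\big]+\widetilde O(\sqrt n\,\delta^k).$$
By (2), the first term has mean zero given $\Lambda^{<i}$. Summing over $i$ and using Lemma 1(a),
$$\mathbb Eg(0,\theta)=\int\Phi\,d\mathcal N(\theta,\Gamma+\eta I)+\widetilde O(n^{-\gamma}).$$
Together with (12), this proves the lemma. ∎

**Splitting the sample.** Let $T=\lceil L^5\rceil$ and $\pi=1/(L(T+2))$. Assign each index independently to one of the sets $B_0,\dots,B_{T+1}$, each with probability $\pi$, or to $B_*$, with probability $\pi_*=1-1/L$. By (3), with overwhelming probability each such set $B$, of assignment probability $\pi_B$, satisfies
$$\pi_B^{-1}\sum_{i\in B}x_ix_i^\top=I+\widetilde O(\delta),\qquad\pi_B^{-1}\sum_{i\in B}f_i(0)x_ix_i^\top=\Omega+\widetilde O(\delta).\tag{13}$$
We condition on such a partition.

**Lemma 4.** *From the observations in $B_0,\dots,B_T$ one can compute a randomized $Z$ with $d_{TV}(\mathcal L(Z),\mathcal N(\theta,\bar\sigma^2I))\lesssim n^{-\gamma}$, where $\bar\sigma^2=2+T/\pi$.*

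**Proof.** We compare a computable sequence with an ideal one started from a Gaussian law.

*The ideal sequence.* Put $\sigma_l^2=1+l/\pi$. For $1\le l\le T$, let $\mathcal U_l$ be the update with its own auxiliary variables and
$$B=B_l,\qquad M=(L\pi)^{-1}I,\qquad\Gamma=(\sigma_l^2-\eta)I,\qquad\sigma^2=\sigma_{l-1}^2.$$
By (13), $U(z)\preceq I/(2\pi)$. By (4), $\|\nabla S(z)\|\le1+\widetilde O(\delta)$ with overwhelming probability. So every fixed $z\in\mathbb R^r$ is regular with overwhelming probability.

Let $\widetilde Z_0\sim\mathcal N(\theta,I)$ be independent of everything else, and let $\widetilde Z_l=\mathcal U_l(\widetilde Z_{l-1})$. Since $T\lesssim1$, Lemma 3 shows that $\widetilde Z_l$ is within $\widetilde O(n^{-\gamma})$ of $\mathcal N(\theta,\sigma_l^2I)$ in total variation. In particular, all the $\widetilde Z_l$ are local with probability $1-\widetilde O(n^{-\gamma})$.

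*The computable sequence.* Define
$$\mathcal G_l=\Big\{z:\ \Big\|\sum_{i\in B_l}\mathbb 1_{|Y_i-x_i^\top z|>L}\,x_ix_i^\top\Big\|\le\frac\pi{128}\Big\}.$$
This is a finite union of closed polyhedra. Apply (3) to the indicators of $|\varepsilon_i|>K$, and use (B1) and (13). It follows that, with overwhelming probability, $\mathcal G_l$ contains every local point. If $e$ is a difference of two points of $\mathcal G_l$, then
$$\pi^{-1}\sum_{i\in B_l}(x_i^\top e)^2\,\mathbb 1_{|x_i^\top e|>2L}\le\|e\|^2/64.\tag{14}$$

Let $\Pi_l(z)$ be a measurably chosen nearest point of $\mathcal G_l$ to $z$. Put
$$Z_0=\Pi_0(0),\qquad Z_l=\mathcal U_l(Z_{l-1})+L^{-3}\big(\Pi_l(Z_{l-1})-Z_{l-1}\big),$$
with the same auxiliary variables as in the ideal sequence. When $\theta\in\mathcal G_0$, (13) and (14) give $\|Z_0-\theta\|\lesssim\sqrt n$. Hence $\|Z_0-\widetilde Z_0\|\le n$ with overwhelming probability.

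*Contraction.* Condition on the first $l-1$ steps and put $u=Z_{l-1}-\widetilde Z_{l-1}$. Suppose that $\widetilde Z_{l-1}$ is local and $\|u\|\le n^{1+\gamma}$. Cover the segment between the two points by polynomially many unit balls. With overwhelming probability, all their centers are regular and satisfy (4), and $\widetilde Z_{l-1}\in\mathcal G_l$. Fix data in $B_l$ with these properties.

Put $e=\Pi_l(Z_{l-1})-\widetilde Z_{l-1}$, $u_i=x_i^\top u$ and $e_i=x_i^\top e$. The nearest point property gives $\|e-u\|\le\|u\|$, so $\|e\|\le2\|u\|$. By Lemmas 1(b) and 2(b), the covariance matrix of $Z_l-\widetilde Z_l$ has trace $\widetilde O(\delta^2)\|u\|^2$. The mean of this difference is
$$u-L^{-1}Hu+L^{-3}(e-u)+\widetilde O(\delta\|u\|),\tag{15}$$
where
$$H=\pi^{-1}\sum_{i\in B_l}\bar f_ix_ix_i^\top,\qquad\bar f_i=\int_0^1f_i\big(x_i^\top(\widetilde Z_{l-1}-\theta)+tu_i\big)dt.$$
By (B2) and locality, $c\min(1,|u_i|^{-1})\le\bar f_i\le K$. Thus $0\preceq H\preceq2KI$ and
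$$u^\top Hu\ge c\nu,\qquad\text{where }\ \nu=\pi^{-1}\sum_{i\in B_l}\min(u_i^2,|u_i|).$$

By (13), $u^\top e=\pi^{-1}\sum_{B_l}u_ie_i+o(\|u\|^2)$. By (14) and the Cauchy–Schwarz inequality, the indices with $|e_i|>2L$ contribute at most $(1/4+o(1))\|u\|^2$. For the other indices,
$$|u_ie_i|\le2L\min(u_i^2,|u_i|)+e_i^2/32.$$
Therefore $u^\top e\le\|u\|^2/2+2L\nu$. Since $2L^{-2}\|Hu\|^2\le L^{-1}u^\top Hu$, the main term of (15) has squared norm at most
$$\|u\|^2-L^{-1}u^\top Hu+2L^{-3}(u^\top e-\|u\|^2)+2L^{-6}\|u\|^2\le(1-L^{-3}+2L^{-6})\|u\|^2-(cL^{-1}-4L^{-2})\nu.$$
It follows that, conditionally,
$$\mathbb E\|Z_l-\widetilde Z_l\|^2\le(1-L^{-3}/2)\|u\|^2.$$

Stop the comparison when one of the conditions above first fails. On the event that step $l$ is reached with all conditions satisfied, the second moment of the difference is at most $(1-L^{-3}/2)^ln^2$. By Markov's inequality, the bound $n^{1+\gamma}$ is first violated at a given step with probability at most $n^{-2\gamma}$. So the probability of stopping is $\widetilde O(n^{-\gamma})$.

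If there is no stop, the final second moment is at most $n^2e^{-L^2/2}$. Thus $\mathbb E\min(1,\|Z_T-\widetilde Z_T\|)\lesssim n^{-\gamma}$. Let $Z$ be $Z_T$ plus an independent standard normal vector. The lemma follows from $d_{TV}(\mathcal N(z,I),\mathcal N(z',I))\le\|z-z'\|$. ∎

**Proof of Theorem 1.** By Lemma 4, at a cost $\widetilde O(n^{-\gamma})$ we may suppose that $Z\sim\mathcal N(\theta,\bar\sigma^2I)$, independently of the data in $B_{T+1}$ and $B_*$. With a new standard normal $G$, the vectors $Z^\pm=Z\pm\bar\sigma G$ are independent with law $\mathcal N(\theta,2\bar\sigma^2I)$. Put
$$\widehat\Omega=\frac{\pi_*}\pi\sum_{i\in B_{T+1}}\psi'(Y_i-x_i^\top Z^-)x_ix_i^\top.$$
By (4), (13) and (B2), $\widehat\Omega=\pi_*\Omega+\widetilde O(\delta)$ with overwhelming probability. Condition on such an $\widehat\Omega$. Let $\mathcal U$ be the update with
$$B=B_*,\qquad M=\widehat\Omega^{-1},\qquad\Gamma=\tau(1-\tau)M^2+5\eta I,\qquad\sigma^2=2\bar\sigma^2.$$
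For each local $z$, relations (2)–(4) and (13) give, with overwhelming probability,
$$\nabla S(z)=\widetilde O(\delta),\qquad U(z)\preceq\tau(1-\tau)M^2+\widetilde O(\delta)I.$$
Hence (11) holds, and Lemma 3 applies to $Z^+$. Define
$$\widehat\beta=\Upsilon^{-1/2}\mathcal U(Z^+),\qquad\widehat V=\Upsilon^{-1/2}(\Gamma+\eta I)\Upsilon^{-1/2}.$$
The conditional law of $\widehat\beta$ is within $\widetilde O(n^{-\gamma})$ of $\mathcal N(\beta^0,\widehat V)$, which proves (i).

Finally, $V=\tau(1-\tau)\Upsilon^{-1/2}\Omega^{-2}\Upsilon^{-1/2}$ and $\|\Gamma+\eta I-\tau(1-\tau)\Omega^{-2}\|\le C/L$. Since the eigenvalues of $\Omega$ lie in $[1/K,K]$, claim (ii) follows. ∎

**Proof of Theorem 2.** The notation of this proof is independent of the preceding one. Choose $\nu>0$ with $a(s+1+(2s+3)\nu)<1$. Take $r=\lceil m^{s+(2s+3)\nu}\rceil$ cells of $m$ observations each, with $m\to\infty$. Then $n=rm$ and $h=1/m\le n^{-a}$. Let $u^\top\beta^0$ be the average of the cell quantiles. Put $b=m^{-1/2-\nu}$, so that $\sqrt n\,b^{s+1}\ge m^{\nu/2}$.

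Let $g$ be an even Lipschitz density supported in $[-1,1]$ and equal to one on $[-1/4,1/4]$. Put $c_0=\min(\tau,1-\tau)$. Independently for each cell, draw $\vartheta$ from a $C^\infty$ density supported in $[-1/8,1/8]$. Under $\mathbb P_0$, the responses in the cell have density
$$c_0g(y)+(\tau-c_0/2-c_0\vartheta)g(y+2)+(1-\tau-c_0/2+c_0\vartheta)g(y-2),$$
whose $\tau$-quantile is $\vartheta$.

Fix a large integer $q$ and a smooth compactly supported $\phi$ with $\phi^{(q-1)}=1$ near zero. Under $\mathbb P_1$, add $c_0e_\vartheta$ to this density, where $e_\vartheta(y)=b^s\phi^{(q)}((y-\vartheta)/b)$. The quantile becomes $\vartheta-b^{s+1}$. The perturbation has bounded $s$-Hölder norm. So (B1) and (B2) hold under both hypotheses with a fixed $K$, and $u^\top Vu=\tau(1-\tau)/(c_0^2n)$.

In one cell, label each response according to which of the three components contains it. The labels and $\vartheta$ have the same joint law under both hypotheses. Let $\varpi$ be the posterior density of $\vartheta$ given the labels. Let $m_0\le m$ be the number of central labels, and put $\bar e=\int e_\vartheta\varpi(\vartheta)d\vartheta$. Given the labels, the chi-square divergence is
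$$\iint\Big(1+\int e_\vartheta e_{\vartheta'}\Big)^{m_0}\varpi(\vartheta)\varpi(\vartheta')\,d\vartheta\,d\vartheta'-1\le m\int\bar e^2+C(mb^{2s+1})^2.$$
Integration by parts gives $\int\bar e^2\le C\|\bar e\|_{L^1}\le Cb^q\|\varpi^{(q)}\|_{L^1}$.

The likelihood of the labels is a product of $m$ affine functions of $\vartheta$, each bounded away from zero. Its $j$th derivative, divided by the likelihood, is $j!$ times an elementary symmetric polynomial in independent, bounded, centered variables. This ratio has $L^2$ norm $O(m^{j/2})$. Leibniz's rule then gives $\mathbb E\|\varpi^{(q)}\|_{L^1}\le Cm^{q/2}$.

The divergences of the $r$ cells therefore sum to at most
$$Crm^{1-\nu q}+Cm^{1-s-(2s-1)\nu},$$
which tends to zero if $q$ is large. Hence $d_{TV}(\mathbb P_0,\mathbb P_1)\to0$.

The proportion of left labels gives an estimator $\widehat\vartheta$ of the average of the $\vartheta$'s, with error $O_{\mathbb P}(n^{-1/2})$ under both hypotheses. Decide for $\mathbb P_1$ when $u^\top\widehat\beta<\widehat\vartheta-b^{s+1}/2$. The two error probabilities sum to at least $1-o(1)$. Outside an event of probability $o(1)$, an error implies $|u^\top(\widehat\beta-\beta^0)|\ge b^{s+1}/4$. Since $\sqrt n\,b^{s+1}$ exceeds a positive power of $n$, the theorem follows. ∎

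### 5.2 Proofs for results of Section 4

**Proof of Theorem 3.** By Theorem 1(i), at a cost $Cn^{-\gamma}$ we may suppose that $\widehat\beta\sim\mathcal N(\beta^0,\widehat V)$ given $\widehat V$. Then $W$ is conditionally $\chi^2_d(\widehat\mu)$, with $\widehat\mu=(R\beta^0)^\top(R\widehat VR^\top)^{-1}R\beta^0$. By Theorem 1(ii), $\mu_-\le\widehat\mu\le\mu_+$ with probability at least $1-Cn^{-\gamma}$. The family $\chi_d^2(\mu)$ is stochastically increasing in $\mu$, which gives the claim. ∎

**Proof of Theorem 4.** Lemma 8.1 of Birgé (2001) states that each of the events
$$\chi^2_d(\mu)\ge d+\mu+2\sqrt{(d+2\mu)w}+2w,\qquad\chi^2_d(\mu)\le d+\mu-2\sqrt{(d+2\mu)w}$$
has probability at most $e^{-w}$. Pass to the conditionally Gaussian model once, for all groups together, and work on the event of Theorem 1(ii).

The first bound shows that an irrelevant group is selected with probability at most $e^{-w}$. For $j\in\mathcal A$ and large $n$, the conditional noncentrality satisfies $\widehat\mu_j\ge8\sqrt{d_jw}+12w$. Hence
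$$\widehat\mu_j-2\sqrt{(d_j+2\widehat\mu_j)w}\ge\widehat\mu_j/2-2\sqrt{d_jw}-4w\ge2\sqrt{d_jw}+2w.$$
By the second bound, group $j$ is missed with probability at most $e^{-w}$. A union bound proves (i).

Deleting columns does not increase the leverages, so Theorem 1 applies to the fixed submodel $\mathcal A$. On the event $\{\widehat{\mathcal A}=\mathcal A\}$, the refitted pair is the one computed in that submodel. This proves (ii). ∎
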